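\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{bm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A One-Step Lyapunov Analysis of the Distributed Buffering Drift-Plus-Penalty Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the buffering drift-plus-penalty (B-DPP) algorithm of Wang, Zhu, Ou, and Lu for convex optimization with coupled inequality constraints over time-varying directed networks. Their main theorem states that the objective error and the constraint violation are $O(1/\sqrt{t})$, and that a large enough buffer makes the running average feasible after finitely many iterations. We give a short, self-contained proof of all three statements. The original proof bounds the virtual queues by accumulating their drift over $\lceil\sqrt t\rceil$ iterations and then solving an exponential recursion. We instead include the proximal term in the Lyapunov function, after which it suffices to inspect a single iteration. The objective bound becomes a telescoping sum that needs neither a queue bound nor Slater's condition, and the resulting buffer threshold is independent of the connectivity of the network.
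\end{abstract}

\section{Introduction}\label{sec:intro}

When networked agents share a resource such as power or bandwidth, their decisions are tied together by a constraint that none of them can evaluate alone. A distributed algorithm for such a problem is stopped after finitely many iterations, so it matters both how fast the cost converges and whether the output is feasible.

Drift-plus-penalty (DPP) methods record past constraint violations in virtual queues. Proximal versions have been developed for online problems with time-varying constraints \cite{neely2017} and stochastic constraints \cite{yu2017}. Kim and Lee \cite{kim2023} used time-varying parameters and a diminishing tightening of the constraint to obtain zero expected violation. In the distributed setting, Wang, Zhu, Ou, and Lu \cite{wang2023} proposed the buffering drift-plus-penalty (B-DPP) algorithm and established $O(1/\sqrt t)$ rates together with finite-time feasibility.

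The hard step in these works is to bound the queues. The drift inequality contains a difference of proximal terms that, estimated directly, overwhelms the negative drift supplied by Slater's condition. The usual remedy is to sum over a long window, so that this difference telescopes. With constant parameters, \cite[Theorem~2]{neely2017} combines such a window with an induction. With time-varying parameters, \cite[Lemma~4]{wang2023} follows \cite{kim2023}: it estimates the drift over $\lceil\sqrt t\rceil$ iterations, derives a moving threshold above which the queue decreases, converts this into a recursion for an exponential of the queue, and unrolls the recursion. It also draws on a drift estimate from \cite{wang2023dust} and a consensus estimate from \cite{lee2017}. We are not aware of any other proof of the B-DPP theorem.

This paper shows that the growing windows and the exponential recursion are unnecessary. We move the proximal term into the Lyapunov function. At time $t$ this term is $O(t)$, which is exactly the order allowed for the squared queue, so carrying it along affects only a constant. The contributions are the following:
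\begin{enumerate}
\item We derive all of \cite[Theorem~1]{wang2023} from \textit{one inequality}, evaluated once at an optimum and once at a Slater point. No outside result is invoked, and the consensus estimate is proved in full.
\item The objective bound is obtained \textit{without bounding the queues}, and its constant does not involve the Slater margin.
\item The buffer threshold for finite-time feasibility is explicit and \textit{independent of the graphs and the mixing weights}. An example shows that it must depend on the Slater margin.
\end{enumerate}

Several ingredients are known. Our drift inequality is a distributed, time-varying counterpart of \cite[Lemma~4]{neely2017}, and the passage from queues to constraint violation is the standard one, used also in \cite{kim2023,wang2023}. Sums of squared primal and dual distances are the classical Lyapunov functions of saddle-point dynamics, where they are centered at a saddle point (see, e.g., \cite{cherukuri2016}). A one-step argument under Slater's condition bounds the multipliers of the dual subgradient method, which has no proximal term, in \cite{nedic2009dual}. Our consensus proof is a variant of the variance argument of \cite{nedic2009avg}. Finally, absorbing a linear dual term into a quadratic one is familiar from regularized Lagrangian methods \cite{mahdavi2012}; here the quadratic term comes from the growth of the penalty weight.

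Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:development} recalls B-DPP and introduces the Lyapunov function. The theorem is stated in Section~\ref{sec:analysis}, the example is given in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} contains closing comments. The proof of the theorem is in the Appendix.

\section{Problem Formulation}\label{sec:problem}

The setting is that of \cite{wang2023}. Agent $i\in\mathcal V=\{1,\ldots,N\}$ holds a set $X_i\subseteq\mathbb R^{d_i}$, a cost $f_i:X_i\to\mathbb R$, and a constraint map $g_i:X_i\to\mathbb R^p$. With $\mathbf x=(x_1,\ldots,x_N)$ and $X=X_1\times\cdots\times X_N$, the problem is
\begin{equation}\label{eq:problem}
\begin{array}{cl}
\underset{\mathbf x\in X}{\operatorname{minimize}} & f(\mathbf x):=\sum_{i=1}^N f_i(x_i)\\
\operatorname{subject~to} & g(\mathbf x):=\sum_{i=1}^N g_i(x_i)\le\mathbf 0_p .
\end{array}
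\end{equation}
Inequalities and maxima of vectors are componentwise. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

\begin{assumption}\label{asm:problem}
The data of \eqref{eq:problem} have these properties:
\begin{enumerate}[(1)]
\item Every $X_i$ is compact and convex, of diameter at most $R$.
\item Every $f_i$ and every component of $g_i$ is convex on $X_i$.
\item An optimal solution $\mathbf x^*$ exists.
\item Some $\hat{\mathbf x}\in X$ and $\epsilon>0$ satisfy $g(\hat{\mathbf x})\le-\epsilon\mathbf 1_p$.
\end{enumerate}
\end{assumption}

We call $\hat{\mathbf x}$ the Slater point and $\epsilon$ the Slater margin. As in \cite{wang2023}, $F,G>0$ denote constants such that $\|g_i(u)\|\le F$ and $|f_i(u)-f_i(v)|\le G$ for all $i$ and all $u,v\in X_i$, and the minimum in \eqref{eq:x} below is understood to be attained. Both are automatic for continuous $f_i$ and $g_i$.

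At time $t\ge0$, communication follows a directed graph $(\mathcal V,\mathcal E_t)$, in which $(j,i)\in\mathcal E_t$ means that $i$ hears from $j$. The mixing matrix $W_t=[w_{ij,t}]$ has $w_{ij,t}>0$ when $(j,i)\in\mathcal E_t$ or $i=j$, and its other entries vanish.

\begin{assumption}\label{asm:connect}
For some integer $B\ge1$, the union of the graphs over each block of times $\{kB+1,\ldots,(k+1)B\}$, $k\ge0$, is strongly connected.
\end{assumption}

\begin{assumption}\label{asm:weights}
Every $W_t$ is doubly stochastic, and its positive entries exceed a fixed $a\in(0,1)$.
\end{assumption}

\section{Lyapunov Function Development}\label{sec:development}

B-DPP \cite{wang2023} starts from arbitrary $x_{i,0}\in X_i$ and $\mu_{i,0}=\mathbf 0_p$. For $t\ge1$, agent $i$ computes
\begin{align}
\hat\mu_{i,t-1}&=\textstyle\sum_{j=1}^N w_{ij,t-1}\mu_{j,t-1},\label{eq:mix}\\
x_{i,t}&=\arg\min_{x_i\in X_i}\big\{V_tf_i(x_i)+\langle\hat\mu_{i,t-1},g_i(x_i)\rangle\notag\\
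&\hspace{23mm}+\eta_t\|x_i-x_{i,t-1}\|^2\big\},\label{eq:x}\\
\mu_{i,t}&=\max\{\hat\mu_{i,t-1}+g_i(x_{i,t}),\mathbf 0_p\}+\gamma_t\mathbf 1_p.\label{eq:mu}
\end{align}
Throughout the paper, the parameters are those of \cite[Theorem~1]{wang2023}:
\begin{equation}\label{eq:param}
V_t=\sqrt t,\quad \eta_t=t,\quad \gamma_t=C/\sqrt t,\quad C>0.
\end{equation}

Let $\bm\mu_t$ and $\hat{\bm\mu}_t=W_t\bm\mu_t$ be the $N\times p$ matrices with rows $\mu_{i,t}$ and $\hat\mu_{i,t}$. Both are nonnegative, and both have the average row $\bar\mu_t:=\frac1N\sum_i\mu_{i,t}$. Since $|\max\{u+v,0\}-u|\le|v|$ for $u\ge0$, \eqref{eq:mu} gives
\begin{equation}\label{eq:increment}
\|\mu_{i,t}-\hat\mu_{i,t-1}\|\le b,\qquad \|\bar\mu_t-\bar\mu_{t-1}\|\le b,
\end{equation}
where $b:=F+\sqrt pC$.

For a matrix $Y$ with rows $y_1,\ldots,y_N$ and average row $\bar y$, we measure disagreement by the seminorm $\delta$ given by
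\begin{equation}\label{eq:delta}
\delta(Y)^2:=\textstyle\sum_i\|y_i-\bar y\|^2=\|Y\|^2-N\|\bar y\|^2 .
\end{equation}
If $Y'=W_tY$, then expanding the squares and using double stochasticity shows that
\begin{align}
\textstyle\sum_{i,j}w_{ij,t}\|y_j-y_i'\|^2&=\|Y\|^2-\|Y'\|^2\notag\\
&=\delta(Y)^2-\delta(Y')^2.\label{eq:variance}
\end{align}
In particular, mixing increases neither $\|\cdot\|$ nor $\delta$. Connectivity is needed only for the next lemma.

\begin{lemma}\label{lem:consensus}
Under Assumptions \ref{asm:problem}--\ref{asm:weights}, $\delta(\hat{\bm\mu}_t)\le\delta(\bm\mu_t)\le\sqrt N D$ for all $t\ge0$, where $D:=12N^2B^2b/a$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:consensus}.
\end{proof}

Given a reference point $\mathbf z\in X$, define the Lyapunov function
\begin{equation}\label{eq:L}
L_t(\mathbf z):=\tfrac12\|\bm\mu_t\|^2+t\|\mathbf x_t-\mathbf z\|^2,\quad t\ge0,
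\end{equation}
and note that $L_0(\mathbf z)=0$. It differs from the function $\frac12\|\bar\mu_t\|^2$ of \cite{wang2023} in two ways. It is a sum over the agents, so its drift can be computed locally. More importantly, it contains the proximal term, so no difference of such terms remains in the following bound.

\begin{lemma}\label{lem:drift}
Under Assumptions \ref{asm:problem}--\ref{asm:weights}, for all $t\ge1$ and $\mathbf z\in X$,
\begin{align}
&\underbrace{L_t(\mathbf z)-L_{t-1}(\mathbf z)}_{\text{drift}}+\underbrace{\sqrt t\,\big(f(\mathbf x_t)-f(\mathbf z)\big)}_{\text{penalty}}\notag\\
&\qquad\qquad\le M+\langle\bar\mu_{t-1},\,g(\mathbf z)+N\gamma_t\mathbf 1_p\rangle,\label{eq:drift}
\end{align}
where $M:=N(b^2+R^2+FD)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

At $\mathbf z=\mathbf x^*$, inequality \eqref{eq:drift} telescopes and bounds the objective error. At $\mathbf z=\hat{\mathbf x}$, it shows that, once $\gamma_t$ is small, $L_t$ can rise only while $\|\bar\mu_{t-1}\|=O(\sqrt t)$. This bounds the queues, and hence the constraint violation.

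\begin{table*}[t]
\centering
\footnotesize
\caption{Comparison with Related Analyses of Proximal DPP Methods. The Mark $\surd$ Indicates that the Feature Is Present.}\label{tab:comparison}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \cite{neely2017} (deterministic case) & \cite{kim2023} & \cite{wang2023} & This paper\\
\hline
Time-varying directed network & & & $\surd$ & $\surd$\\
\hline
Time-varying parameters and buffer & & $\surd$ & $\surd$ & $\surd$\\
\hline
Iterations of drift summed to bound the queue & $V+1$ (penalty weight $V$) & $\lceil\sqrt t\rceil$ & $\lceil\sqrt t\rceil$ & $1$\\
\hline
Exponential recursion & & $\surd$ & $\surd$ & \\
\hline
Objective bound relies on the queue bound & & $\surd$ & $\surd$ & \\
\hline
\end{tabular}
\end{table*}

\section{Convergence Analysis}\label{sec:analysis}

We now state \cite[Theorem~1]{wang2023} with the constants produced by our proof. Write $\bar{\mathbf x}_t:=\frac1t\sum_{k=1}^t\mathbf x_k$ for the running average, and put
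\begin{equation*}
K:=\frac{2NG}{\epsilon}+\sqrt2R,\qquad
H:=\frac{2M}{\epsilon}+b\Big(\frac{2NC}{\epsilon}\Big)^2+b+D.
\end{equation*}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{asm:problem}--\ref{asm:weights} hold, and run \eqref{eq:mix}--\eqref{eq:param} with any $C>0$. Then, for all $t\ge1$,
\begin{align}
f(\bar{\mathbf x}_t)-f(\mathbf x^*)&\le C_f/\sqrt t,\label{eq:objective}\\
g(\bar{\mathbf x}_t)&\le C_g\mathbf 1_p/\sqrt t,\label{eq:violation}
\end{align}
with $C_f:=2(M+NpC^2)$ and $C_g:=N(K+H)$. Moreover, if $C\ge C_0:=K+1$, then
\begin{equation}\label{eq:feasible}
g(\bar{\mathbf x}_t)\le\mathbf 0_p\quad\text{for all }t\ge t_1:=H^2.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Finite-time feasibility rests on the fact that $K$ does not depend on $C$. The average queue is at most $K\sqrt t+H$, while the accumulated buffer is at least $C\sqrt t$ and therefore overtakes it when $C>K$. Table~\ref{tab:comparison} sets the structure of our argument against that of the closest earlier ones.

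\begin{remark}
The threshold $C_0=2NG/\epsilon+\sqrt2R+1$ involves none of $B$, $a$, $F$, and $p$, all of which enter the threshold in \cite{wang2023}. Thus poor connectivity may postpone feasibility, but it does not call for a larger buffer. Also, the proof of \eqref{eq:objective} never uses the Slater point, so that bound holds without Slater's condition.
\end{remark}

\begin{remark}\label{rmk:epsilon}
The statement of \cite[Theorem~1]{wang2023} does not list $\epsilon$ among the quantities on which the constants depend, although the formulas in its appendix contain $\epsilon$. Here $C_f$ is free of $\epsilon$. One can also remove $\epsilon$ from $t_1$, because $C\ge C_0$ implies $1/\epsilon\le C/(2NG)$. For $C_g$ and $C_0$ the dependence is unavoidable, as the next section shows.
\end{remark}

\section{Analytical Example}\label{sec:example}

This section only justifies Remark~\ref{rmk:epsilon} and is not used in the proof of Theorem~\ref{thm:main}. Take $N=p=1$ and, for an integer $m\ge1$, consider
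\begin{equation}\label{eq:example}
\underset{x\in[-2,2]}{\operatorname{minimize}}\ -x\quad\operatorname{subject~to}\ \ \epsilon x\le0,\qquad\epsilon=\frac1{2m}.
\end{equation}
The point $\hat x=-1$ has Slater margin $\epsilon$. The values $F=2$, $G=R=4$, $B=1$, and $a=1/2$ are valid for every $m$, so $C_f$ depends on $C$ alone.

\begin{proposition}
Let $C>0$, $m\ge\sqrt{2C_f}$, and $x_0=2$. For \eqref{eq:example}, $\sqrt t\,g(\bar x_t)=m$ at $t=m^4$, and $g(\bar x_t)>0$ for infinitely many $t$. Hence neither $C_g$ nor $C_0$ can be chosen independently of $\epsilon$.
\end{proposition}
\begin{proof}
By \eqref{eq:x}, $x_t$ is the projection onto $[-2,2]$ of $x_{t-1}+(\sqrt t-\epsilon\mu_{t-1})/(2t)$. By \eqref{eq:mu}, $\mu_{t-1}\le2\epsilon t+2C\sqrt t$. Since $m\ge\sqrt{2C_f}\ge2C$, it follows that $\epsilon\mu_{t-1}\le\sqrt t$ for $t\le m^4$. For these $t$ we thus have $x_t=2$ and $g(\bar x_t)=1/m$, which proves the first claim.

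Suppose next that $\bar x_t$ is feasible for all large $t$. Then $f(\bar x_t)\ge f(x^*)$, and \eqref{eq:telescoped} in Appendix~\ref{app:main} gives $\mu_t\le\sqrt{2C_ft}\le m\sqrt t$. Therefore $x_t\ge\min\{2,\,x_{t-1}+1/(4\sqrt t)\}$ for all large $t$. This forces $\bar x_t\to2$, contradicting feasibility.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given an elementary proof of the $O(1/\sqrt t)$ rates and the finite-time feasibility of B-DPP, under the original assumptions and parameters. With the proximal term placed inside the Lyapunov function, the objective bound is a telescoping sum and the queue bound follows from one iteration of the drift inequality. The proof also shows that the objective bound does not need Slater's condition, and that the buffer can be chosen without knowledge of the connectivity of the network.

\appendix

\subsection{Proof of Lemma~\ref{lem:consensus}}\label{app:consensus}

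Fix $s\ge0$ and apply mixing alone for $2B$ steps: let $Y^0=\bm\mu_s$ and $Y^{l+1}=W_{s+l}Y^l$ for $0\le l<2B$. Form an undirected graph on $\mathcal V\times\{0,\ldots,2B\}$ by joining $(j,l)$ to $(i,l+1)$ whenever $w_{ij,s+l}>0$, and label the vertex $(i,l)$ with the row $y_i^l$. This graph is connected, because the positive diagonals link all copies of an agent and the times $s,\ldots,s+2B-1$ contain a full block of Assumption~\ref{asm:connect}.

Let $S=\delta(Y^0)^2-\delta(Y^{2B})^2$. By \eqref{eq:variance}, the squared distances between adjacent labels, summed over all edges, are at most $S/a$. Each vertex $(i,0)$ is joined to $(1,0)$ by a simple path, which has at most $3NB$ edges. The Cauchy--Schwarz inequality along these paths gives
\begin{equation*}
\delta(Y^0)^2\le\textstyle\sum_i\|y_i^0-y_1^0\|^2\le3N^2B\,S/a .
\end{equation*}
With $\rho=a/(6N^2B)$, this reads $\delta(Y^{2B})^2\le(1-2\rho)\delta(Y^0)^2$, whence $\delta(Y^{2B})\le(1-\rho)\delta(\bm\mu_s)$.

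Since mixing does not increase the norm, \eqref{eq:increment} yields $\|\bm\mu_{s+2B}-Y^{2B}\|\le2B\sqrt Nb=\rho\sqrt ND$. Therefore
\begin{equation*}
\delta(\bm\mu_{s+2B})\le(1-\rho)\,\delta(\bm\mu_s)+\rho\sqrt ND .
\end{equation*}
For $s<2B$, \eqref{eq:increment} likewise gives $\delta(\bm\mu_s)\le\|\bm\mu_s\|\le s\sqrt Nb\le\sqrt ND$. By induction, $\delta(\bm\mu_t)\le\sqrt ND$ for all $t$, and $\delta(\hat{\bm\mu}_t)\le\delta(\bm\mu_t)$ by \eqref{eq:variance}.

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

For real $u$, the number $\max\{u,0\}+\gamma_t$ equals $u+\gamma_t$ or $\gamma_t$, so its square is at most $(u+\gamma_t)^2+\gamma_t^2$. Apply this to each component of \eqref{eq:mu}. As $\|g_i(x_{i,t})+\gamma_t\mathbf 1_p\|\le b$ and $p\gamma_t^2\le b^2$, we obtain
\begin{align}
\tfrac12\|\mu_{i,t}\|^2&\le\tfrac12\|\hat\mu_{i,t-1}\|^2+b^2\notag\\
&\quad+\langle\hat\mu_{i,t-1},\,g_i(x_{i,t})+\gamma_t\mathbf 1_p\rangle.\label{eq:dualstep}
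\end{align}
The function minimized in \eqref{eq:x} is $2t$-strongly convex, so its value at $z_i$ exceeds its minimum by at least $t\|x_{i,t}-z_i\|^2$. Together with $\|x_{i,t-1}-z_i\|\le R$, this gives
\begin{align}
&\sqrt t\,\big(f_i(x_{i,t})-f_i(z_i)\big)+t\|x_{i,t}-z_i\|^2\notag\\
&\qquad\le(t-1)\|x_{i,t-1}-z_i\|^2+R^2\notag\\
&\qquad\quad+\langle\hat\mu_{i,t-1},\,g_i(z_i)-g_i(x_{i,t})\rangle.\label{eq:primalstep}
\end{align}
Add \eqref{eq:dualstep} and \eqref{eq:primalstep}, sum over $i$, and use $\|\hat{\bm\mu}_{t-1}\|\le\|\bm\mu_{t-1}\|$. The terms containing $g_i(x_{i,t})$ cancel, and the left-hand side of \eqref{eq:drift} is at most
\begin{align*}
&N(b^2+R^2)+\textstyle\sum_i\langle\hat\mu_{i,t-1},\,g_i(z_i)+\gamma_t\mathbf 1_p\rangle\\
&\quad=N(b^2+R^2)+\langle\bar\mu_{t-1},\,g(\mathbf z)+N\gamma_t\mathbf 1_p\rangle\\
&\qquad+\textstyle\sum_i\langle\hat\mu_{i,t-1}-\bar\mu_{t-1},\,g_i(z_i)\rangle .
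\end{align*}
The last sum is at most $\sqrt NF\,\delta(\hat{\bm\mu}_{t-1})\le NFD$ by the Cauchy--Schwarz inequality and Lemma~\ref{lem:consensus}. This proves \eqref{eq:drift}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with the queue bound, which is needed only for \eqref{eq:violation} and \eqref{eq:feasible}.

\begin{lemma}\label{lem:queue}
Under Assumptions \ref{asm:problem}--\ref{asm:weights}, $\|\bar\mu_t\|\le K\sqrt t+H$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Write $L_k=L_k(\hat{\mathbf x})$. Let $k$ be the last index in $\{1,\ldots,t\}$ with $L_k\ge L_{k-1}$; there is one because $L_0=0$. Then $L_t\le L_k$, so \eqref{eq:delta} and Lemma~\ref{lem:consensus} give
\begin{equation*}
N\|\bar\mu_t\|^2\le2L_t\le2L_k\le N\big(\|\bar\mu_k\|^2+D^2+2R^2t\big).
\end{equation*}
Hence $\|\bar\mu_t\|\le\|\bar\mu_k\|+D+R\sqrt{2t}$, and it remains to bound $\|\bar\mu_k\|$.

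If $k<(2NC/\epsilon)^2$, then $\|\bar\mu_k\|\le b(2NC/\epsilon)^2$ by \eqref{eq:increment}. Otherwise, $g(\hat{\mathbf x})+N\gamma_k\mathbf 1_p\le-\frac\epsilon2\mathbf 1_p$. Since $\bar\mu_{k-1}\ge\mathbf 0_p$, we have $\langle\bar\mu_{k-1},\mathbf 1_p\rangle\ge\|\bar\mu_{k-1}\|$, and \eqref{eq:drift} yields
\begin{equation*}
0\le L_k-L_{k-1}\le NG\sqrt k+M-\tfrac\epsilon2\|\bar\mu_{k-1}\| .
\end{equation*}
Thus $\|\bar\mu_k\|\le2(NG\sqrt t+M)/\epsilon+b$ by \eqref{eq:increment}. In both cases, the claim follows from the definitions of $K$ and $H$.
\end{proof}

\begin{itemize}
\item \textit{Proof of \eqref{eq:objective}}: Now write $L_k=L_k(\mathbf x^*)$. From $\bar\mu_{k-1}\ge\mathbf 0_p$, $g(\mathbf x^*)\le\mathbf 0_p$, and $uv\le u^2/4+v^2$,
\begin{align*}
&\langle\bar\mu_{k-1},\,g(\mathbf x^*)+N\gamma_k\mathbf 1_p\rangle
\le N\,\frac{\|\bar\mu_{k-1}\|}{\sqrt k}\,\sqrt pC\\
&\qquad\le\frac{N\|\bar\mu_{k-1}\|^2}{4k}+NpC^2\le\frac{L_{k-1}}{2k}+NpC^2 .
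\end{align*}
Insert this into \eqref{eq:drift} and divide by $\sqrt k$:
\begin{equation*}
f(\mathbf x_k)-f(\mathbf x^*)+\frac{L_k}{\sqrt k}\le\Big(1+\frac1{2k}\Big)\frac{L_{k-1}}{\sqrt k}+\frac{C_f}{2\sqrt k}.
\end{equation*}
The first term on the right vanishes for $k=1$. For $k\ge2$ it is at most $L_{k-1}/\sqrt{k-1}$, because $(1+\frac1{2k})\sqrt{1-\frac1k}\le(1+\frac1{2k})(1-\frac1{2k})\le1$. The sum over $k=1,\ldots,t$ therefore telescopes. By convexity of $f$ and $\sum_{k=1}^t1/\sqrt k\le2\sqrt t$,
\begin{equation}\label{eq:telescoped}
t\big(f(\bar{\mathbf x}_t)-f(\mathbf x^*)\big)+\frac{L_t(\mathbf x^*)}{\sqrt t}\le C_f\sqrt t .
\end{equation}
Since $L_t(\mathbf x^*)\ge0$, this implies \eqref{eq:objective}.

\item \textit{Proof of \eqref{eq:violation}}: Dropping the maximum in \eqref{eq:mu} and summing over $i$ gives $g(\mathbf x_k)\le N(\bar\mu_k-\bar\mu_{k-1}-\gamma_k\mathbf 1_p)$. Sum this over $k=1,\ldots,t$. Convexity of $g$, the bound $\sum_{k=1}^t\gamma_k\ge C\sqrt t$, and Lemma~\ref{lem:queue} then give
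\begin{equation}\label{eq:final}
g(\bar{\mathbf x}_t)\le\frac Nt\big((K-C)\sqrt t+H\big)\mathbf 1_p .
\end{equation}
The right-hand side is at most $N(K+H)\mathbf 1_p/\sqrt t$.

\item \textit{Proof of \eqref{eq:feasible}}: If $C\ge K+1$ and $t\ge H^2$, then $(K-C)\sqrt t+H\le0$, so \eqref{eq:final} gives $g(\bar{\mathbf x}_t)\le\mathbf 0_p$.
\end{itemize}

\end{document}
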